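# How Many Summary Statistics Does Efficient Independent Component Analysis Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistically-based methods for independent component analysis (ICA), such as JADE and measure-transformed ICA, reduce the data to $M$ averages chosen in advance. We determine how large $M$ must be for such a method to approach the Cramér–Rao bound as the number of sources $p$ grows. For sources with power-law tails of index $\nu>2$, the answer is
$$M=\exp\big(p^{\theta+o(1)}\big),\qquad \theta=\max\{1/3,\;2/(\nu+2)\}.$$
For $\nu>4$ the threshold is $\log M\asymp p^{1/3}\log p$. Below the threshold no summary improves on finitely many moments, and for Student sources with at most six degrees of freedom the efficiency of every summary tends to zero. We also find the exact optimal variance at polynomial sizes, when the moments involved are finite. It is the Cramér–Rao bound with the score functions replaced by polynomial projections. The lower bounds allow arbitrary measurable statistics, even ones tailored to the source densities. The upper bounds are attained by a measure-transformed estimator that does not know these densities.

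## 1. Introduction

Independent component analysis recovers $p$ independent sources from $N$ samples of an unknown invertible linear mixture (Comon, 1994). Its accuracy is limited by the Cramér–Rao bound, which can be reached without knowing the source densities (Chen and Bickel, 2006). The usual way to reach it is to separate the sources approximately and then return to the data.

Todros and Hero (2013) distinguish *data-based* algorithms, which revisit the samples, from *statistically-based* algorithms, which work from summary statistics computed once. The second class contains JADE (Cardoso and Souloumiac, 1993) and the method of Yeredor (2000). It also contains their measure-transformed ICA (MTICA), which diagonalizes covariance matrices of reweighted data. Their simulations in dimension five suggest that a small summary can match semi-parametric data-based methods, and that Gaussian weights make it resistant to heavy tails and outliers. They conclude by suggesting that other weights may lead to other algorithms. This raises the question of what the best possible summary can achieve, and at what size.

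We answer this question for growing $p$, with the following results.

1. For power-law sources, efficiency requires $\exp(p^{\theta+o(1)})$ statistics, and this many Gaussian measure-transformed moments suffice. For the Student source with three degrees of freedom used by Todros and Hero, $\theta=2/5$, and below this threshold the efficiency tends to zero.
2. For $M=p^\alpha$, the optimal variance is an explicit step function of $\alpha$. When $k\le\alpha<k+1$, no summary improves on the moments of order at most $k$.
3. For unbounded sources, no summary of polynomial size gives an influence function that is bounded uniformly in $p$.

Earlier work studies particular summaries. Miettinen et al. (2015) compute the asymptotic variances of fourth-moment methods. Slapak and Yeredor (2011) and Mesters and Zwiernik (2022) weight a given summary optimally. Closest to our question, Sheehan and Davies (2021) recover the mixing matrix from $O(p^2)$ projections of the fourth cumulant tensor and measure the loss of efficiency by simulation. The lower bounds of Auddy and Yuan (2023) concern the sample size rather than the size of the summary.

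Our lower bounds are related to dimension bounds for linear approximation (Barron, 1993; Hsu, 2025), to the polynomial staircase for random features (Ghorbani et al., 2021), and to statistical query bounds for hidden directions (Diakonikolas et al., 2017). Those arguments work with one reference measure. In ICA the measure that defines the variance rotates with the unknown parameter, and different rotations can be almost mutually singular. Proposition 1 overcomes this difficulty.

Section 2 reviews the model and defines the class of estimators. Section 3 states the basic inequality. Sections 4 and 5 derive the lower bounds, and Section 6 gives the estimator that matches them. Section 7 evaluates examples, and Section 8 concludes. All proofs are in the Appendices.

## 2. Independent component analysis: Review

### 2.1 Preliminaries

Let $q_1,q_2,\dots$ be fixed densities. In dimension $p$, the vector $\mathbf S$ has independent components $S_l\sim q_l$. We assume throughout:

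- **(S1)** Each $q_l$ is non-Gaussian and absolutely continuous, with mean zero and variance one. Its score $\psi_l=-q_l'/q_l$ has finite Fisher information $J_l=\mathrm E\,\psi_l(S_l)^2$.
- **(S2)** There are $c_0,\delta>0$ such that $q_l\ge c_0$ on $[-\delta,\delta]$ for all $l$.

For identically distributed sources, (S2) says only that $q_1(0)>0$. By (S1), each $q_l$ is bounded, and
$$\mathrm E[\psi_l(S_l)f(S_l)]=\mathrm E f'(S_l)\tag{1}$$
for every $C^1$ function with $f\in L^2(q_l)$ and $f'\in L^1(q_l)$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2$ norm under the source distribution, and $\gamma_\sigma$ for the $N(0,\sigma^2)$ density. We always let $N\to\infty$ first and then $p\to\infty$. The matrix $\mathbf U$ is Haar distributed on the orthogonal group, and $o_{\mathbf U}(1)$ denotes a function of $\mathbf U$ that tends to zero in probability.

### 2.2 Independent component analysis

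We observe i.i.d. copies $\mathbf X_1,\dots,\mathbf X_N$ of $\mathbf X=\mathbf A\mathbf S$, with $\mathbf A$ invertible. Given an estimate $\hat{\mathbf B}$ of $\mathbf A^{-1}$, order its rows to match the sources. The leakage of source 2 into the estimate of source 1 is
$$\varepsilon_N=[\hat{\mathbf B}\mathbf A]_{12}\big/[\hat{\mathbf B}\mathbf A]_{11}.$$
The asymptotic variance of $\sqrt N\varepsilon_N$ is the interference-to-signal ratio (ISR). Our results apply equally to any other fixed pair of sources.

For $i\ne j$, the perturbation $\mathbf A(\mathbf I+t\,\mathbf e_i\mathbf e_j^T)$ has score $g_{ij}=\psi_i(S_i)S_j$. The Cramér–Rao bound (Tichavský et al., 2006) is
$$1/\mathrm{ISR}\le\mathcal I:=J_1-1/J_2 .$$

For $k\ge2$, let $\psi_{l,k}$ be the projection of $\psi_l$ onto those polynomials of degree at most $k-1$ that lie in $L^2(q_l)$. Define
$$J_{l,k}=\|\psi_{l,k}\|^2,\qquad \mathcal I_k=J_{1,k}-1/J_{2,k},\qquad \mathcal I_\infty=\lim_k\mathcal I_k .$$
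Then $0=\mathcal I_2\le\mathcal I_3\le\dots\le\mathcal I_\infty\le\mathcal I$, and $\mathcal I>0$.

### 2.3 Statistically-based estimators

**Definition 1.** An estimator is *statistically-based of size $M$* if there is a linear space $\mathcal F$ of Borel functions on $\mathbb R^p$, of dimension at most $M$, with the following property. For almost every orthogonal mixing matrix $\mathbf A=\mathbf U$, there is $h\in\mathcal F$ with $\mathrm Eh(\mathbf X)=0$ and $\mathrm Eh(\mathbf X)^2<\infty$ such that
$$\sqrt N\,\varepsilon_N=N^{-1/2}\sum_{n}h(\mathbf X_n)+o_P(1),\tag{2}$$
$$\mathrm E[h(\mathbf X)g_{12}]=-1,\qquad \mathrm E[h(\mathbf X)g_{21}]=0.\tag{3}$$
Thus $\mathrm{ISR}=\|h\|_{\mathbf U}^2:=\mathrm Eh(\mathbf U\mathbf S)^2$.

The space $\mathcal F$ may depend on the source densities, but not on $\mathbf U$. The influence function $h$ may depend on both. By Le Cam's third lemma, (3) is the usual regularity requirement: the two perturbations with $t=N^{-1/2}$ cause no asymptotic bias.

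By the delta method, a regular estimator that is a differentiable function of $M$ square-integrable averages has size $M+1$. Under the usual smoothness and moment conditions, prewhitening only adds the quadratic polynomials to $\mathcal F$. Thus JADE has size $O(p^4)$, and MTICA has size $O(p^2)$ times its number of test-points, whatever weights are used in the diagonalization. Some regularity is indispensable, since one exact real average can encode an arbitrarily large histogram.

## 3. The information in a summary

The following inequality says that, as seen from two sources, all members of $\mathcal F$ behave like low-degree polynomials.

**Proposition 1.** Let $c\in(0,1)$, $\sigma>0$ and $b\in[1,\infty]$ satisfy $q_l(s)\ge c\gamma_\sigma(s)$ for $|s|\le b\sigma$ and all $l\le p$. Let $\dim\mathcal F\le M$, put
$$m=\lfloor c(p-2)/4\rfloor,\qquad \eta=2(m+2)e^{-b^2/4},$$
and assume $m\ge3$ and $Mm\eta\le1$.

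Let $\varphi$ be a square-integrable function of $\mathbf s=(S_1,S_2)$ that vanishes for $|\mathbf s|>\sigma R$, where $R^2\le m/4$. Suppose that $\varphi$ is orthogonal to all polynomials in $\mathbf s$ of degree at most $k$, where $k\ge1$. Then there is a measurable $\Delta(\mathbf U)$ such that
$$|\mathrm E[h(\mathbf U\mathbf S)\varphi]|\le\Delta(\mathbf U)\,\|h\|_{\mathbf U}$$
for all $h\in\mathcal F$ of finite norm, and
$$\mathrm E\Delta^2\le C\,\mathrm E\Big[\varphi^2\big(e^{3|\mathbf s|^4/(\sigma^4m)}-1\big)\Big]+C\|\varphi\|^2\Big(\frac1m+\frac{M(m\eta+\lambda)}{c^2}\Big).\tag{4}$$
Here $C$ is absolute, $C_k$ depends only on $k$, and
$$\lambda=\min\Big\{\Big(\frac{2R^2}{m}+2\sqrt{\frac{k+1}{m}}\Big)^{k+1},\ \frac{C_k(1+R)^{4k+4}}{m^{k+1}}\Big\}.\tag{5}$$
[Proved in Appendix A.]

The first term of (4) reflects the fact that $|\mathbf X|$ does not depend on $\mathbf U$, so a summary can detect a source large enough to change this norm. That term produces the exponent $1/3$.

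## 4. Summaries of polynomial size

**Theorem 1.** Fix $k\ge2$ and $\alpha<k+1$. Every sequence of statistically-based estimators of size $O(p^\alpha)$ satisfies
$$1/\mathrm{ISR}\le\mathcal I_k+o_{\mathbf U}(1).$$
[Proved in Appendix B.]

Hence no summary of polynomial size is efficient unless both scores are polynomials.

Todros and Hero show that the Gaussian measure-transformed covariance has a bounded influence function in each fixed dimension. The next result shows that no choice of weights gives an ICA estimator for which the bound is uniform in $p$.

**Proposition 2.** If $q_1$ has unbounded support and $M=O(p^\alpha)$ for some $\alpha$, then $\operatorname{ess\,sup}|h(\mathbf U\mathbf S)|\to\infty$ in probability. [Proved in Appendix B.]

This divergence comes from the summary. The constraints (3) themselves are met by a bounded function of $(S_1,S_2)$ that does not depend on $p$.

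## 5. Heavy-tailed sources

For power-law sources only finitely many powers are square-integrable, so the sequence $\mathcal I_k$ is eventually constant. Its last value remains a barrier far beyond polynomial sizes.

**Theorem 2.** Suppose that $q_l(s)\ge c_0(1+|s|)^{-\nu-1}$ for all $l$ and $s$, where $\nu>2$. Assume either

1. $\log M=o(p^{1/3}\log p)$, or
2. $\nu<4$ and $\log M=o(p^{2/(\nu+2)})$.

Then every sequence of statistically-based estimators of size $M$ satisfies
$$1/\mathrm{ISR}\le\mathcal I_\infty+o_{\mathbf U}(1),$$
and $\mathcal I_\infty<\mathcal I$. If $q_1,q_2$ are symmetric and $\nu\le6$, then $\mathcal I_\infty=0$, so $\mathrm{ISR}\to\infty$ in probability. [Proved in Appendix C.]

## 6. An optimal measure-transformed estimator

### 6.1 The summary

The estimator has two versions. Each is specified by a degree $d$, a weight $a$, and a list of functions to be averaged over the whitened data. Below, $\mathbf z^{\boldsymbol\kappa}$ is a monomial of degree $|\boldsymbol\kappa|$.

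**Moment version.** For $k\ge3$, take $d=k-1$ and $a\equiv1$. Average $\mathbf z^{\boldsymbol\kappa}$ for $|\boldsymbol\kappa|\le k$, and $z_l^r$ for $l\le p$ and $r\le2k-2$.

**Gaussian version.** For positive integers $d$ and $L$, take
$$a(v)=e^{-v/2}\sum_{l=0}^L\frac{(v/2)^l}{l!}.$$
Average the functions
$$\mathbf z^{\boldsymbol\kappa}\,|\mathbf z|^{2l}\,e^{-r|\mathbf z|^2/2},\qquad|\boldsymbol\kappa|\le2d+2,\quad 0\le l\le2L,\quad r\in\{1,2\}.\tag{6}$$
These averages are unnormalized moments under the Gaussian measure transform of Todros and Hero. Their span is invariant under rotations.

### 6.2 The algorithm

For $i\ne j$ and a polynomial $\pi$ of degree at most $d$ without constant term, define
$$e_{ij}^\pi(\mathbf y,\mathbf y')=\tfrac12\,a(|\mathbf y|^2+|\mathbf y'|^2)\,\big(\pi(y_i)-\pi(y_i')\big)(y_j-y_j').$$
In expectations, this kernel is evaluated at $(\mathbf S,\mathbf S')$, with $\mathbf S'$ an independent copy of $\mathbf S$. Let $e_{ij}$ be the kernel that minimizes
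$$\mathrm E(e^\pi_{ij})^2-2\,\mathrm E\big[(S_j-S_j')\,\partial_{y_i}e^\pi_{ij}\big]\tag{7}$$
over $\pi$. Let $\boldsymbol\Gamma_{ij}$ be the $2\times2$ matrix whose rows are
$$\big(2\mathrm E[S_j\,\partial_{y_i}e],\ \ 2\mathrm E[S_i\,\partial_{y_j}e]\big),\qquad e=e_{ij},\ e_{ji}.\tag{8}$$
Fitting a score by integration by parts, as in (7), follows Pham and Garat (1997). Pairwise differences are used as in Oja et al. (2006).

**Algorithm 1 (one-step MTICA).**

*Input:* the samples and a test-point $\mathbf t\in\mathbb R^p$.

1. Set $\hat{\mathbf W}=(N^{-1}\sum_n\mathbf X_n\mathbf X_n^T)^{-1/2}$ and $\mathbf Z_n=\hat{\mathbf W}\mathbf X_n$. Compute the summary, and the covariance of the $\mathbf Z_n$ under weights proportional to $e^{-|\mathbf Z_n-\mathbf t|^2/2}$. Discard the data.
2. Let the rows of $\hat{\mathbf V}$ be orthonormal eigenvectors of that covariance. Write $\mathbf Y_n=\hat{\mathbf V}\mathbf Z_n$.
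3. For $i\ne j$, let $\hat\pi$ minimize the estimate of (7), and compute $\tau_{ij}=N^{-2}\sum_{n,n'}e_{ij}^{\hat\pi}(\mathbf Y_n,\mathbf Y_{n'})$.
4. For $i<j$, set $(\hat E_{ij},\hat E_{ji})^T=\hat{\boldsymbol\Gamma}_{ij}^{-1}(\tau_{ij},\tau_{ji})^T$. Replace this vector by zero if it is undefined or its norm exceeds $N^{-1/3}$. Set $\hat E_{ii}=0$.

*Output:* $\hat{\mathbf B}=(\mathbf I-\hat{\mathbf E})\hat{\mathbf V}\hat{\mathbf W}$.

Steps 3 and 4 use only the summary. Each kernel is a finite sum of products $u(\mathbf y)w(\mathbf y')$, and the averages of $u(\mathbf Y_n)$ and $w(\mathbf Y_n)$ are linear combinations of stored averages.

In the Gaussian version the same holds for the integrands in (7) and (8), so we estimate these by replacing $\mathbf S$ with the $\mathbf Y_n$. In the moment version, (7) and (8) are polynomials in the source cumulants of order $r\le2k-2$. We estimate those by solving the linear systems
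$$\widehat{\mathrm{cum}}_r(Z_i)=\sum_l\hat V_{li}^{\,r}\;\widehat{\mathrm{cum}}_r(S_l),\qquad i=1,\dots,p.\tag{9}$$

### 6.3 Optimality

**Theorem 3.** For almost every test-point, the following statements hold for almost every $\mathbf A$, and also for almost every orthogonal $\mathbf A$.

1. Let $k\ge3$, $\mathcal I_k>0$, and $\mathrm E|S_l|^{2k-2}<\infty$ for all $l$. The moment version is statistically-based of size $(1+o(1))p^k/k!$, and $1/\mathrm{ISR}=\mathcal I_k$.
2. Suppose either that $\beta=4$ and $\sup_l\mathrm ES_l^4<\infty$, or that $2<\beta<4$ and $\sup_{l,\,x>0}x^\beta\,\mathrm P(|S_l|>x)<\infty$. Let
$$\frac{\log M}{p^{2/(\beta+2)}\log p}\to\infty.$$
There are $d$ and $L$, depending only on $(p,\beta,M)$, for which the Gaussian version is statistically-based of size $M$ for large $p$, and $1/\mathrm{ISR}\to\mathcal I$.

The stated sizes also bound the total number of stored averages. [Proved in Appendix D.]

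Part 1 shows that Theorem 1 is exact. Part 2 and Theorem 2 give the main result.

**Corollary 1.** Suppose that $q_l(s)\asymp(1+|s|)^{-\nu-1}$ uniformly in $l$, where $\nu>2$. The threshold size for $\mathrm{ISR}\to1/\mathcal I$ satisfies
$$\log M=p^{\theta+o(1)},\qquad\theta=\max\{1/3,\ 2/(\nu+2)\}.$$
If $\nu>4$, efficiency is impossible when $\log M/(p^{1/3}\log p)\to0$, and is attained when this ratio tends to infinity.

For $\nu=4$, apply Theorem 3 with $\beta<4$ arbitrarily close to $4$.

## 7. Numerical examples

The table gives the best limiting ISR for identically distributed sources. Its entries are evaluated from the formulas above. For symmetric sources with a finite sixth moment, $J_{l,4}=1+(\mathrm ES^4-3)^2/(\mathrm ES^6-(\mathrm ES^4)^2)$. For Laplace sources, $J_{l,4}=7/6$, $J_{l,6}=271/218$ and $J_l=2$. For Student sources, $J_l=\nu(\nu+1)/((\nu-2)(\nu+3))$.

| Source | $M=p^4$ | $M=p^6$ | Cramér–Rao bound | Threshold for efficiency |
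|---|---|---|---|---|
| Laplace | 3.23 | 2.28 | 0.67 | $\log M/\log p\to\infty$ |
| Student, $\nu=8$ | 10.74 | 10.74 | 5.74 | $\log M\asymp p^{1/3}\log p$ |
| Student, $\nu=5$ | $\infty$ | $\infty$ | 2.22 | $\log M\asymp p^{1/3}\log p$ |
| Student, $\nu=3$ | $\infty$ | $\infty$ | 0.67 | $\log M=p^{2/5+o(1)}$ |

The Laplace threshold follows from Theorems 1 and 3, because polynomials are dense in $L^2(q_l)$ and the score is not a polynomial.

## 8. Conclusion

In high dimension, a fixed summary of polynomial size is no more accurate than moments of the corresponding order. For power-law sources, improving on moments requires a stretched-exponential number of statistics. Gaussian measure-transformed moments reach the Cramér–Rao bound at the optimal exponent, so no other family of weights can lower that exponent.

The results concern asymptotic variance and sources of finite Fisher information. They do not restrict methods that choose new statistics after a preliminary separation. For $2<\nu<4$, a factor $\log p$ remains between the two bounds on $\log M$.

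## Appendix A. Proof of Proposition 1

Rescale so that $\sigma=1$; the proof does not use unit variances. Put $n=m+2$, $\mathcal V=[m/2,2m]$ and $r=\varphi\,q_1q_2$, so that $\int|r|\le\|\varphi\|$.

For $v\in\mathcal V$, let $\omega_v$ be the uniform probability measure on the sphere $|\mathbf y|^2=v$ in $\mathbb R^n$. Write $\mathbf y=(\mathbf s,\mathbf y')\in\mathbb R^2\times\mathbb R^m$. Let $\xi_v$ be the signed measure on this sphere under which $\mathbf s$ has density $r$ and, given $\mathbf s$, the vector $\mathbf y'$ is uniform on $|\mathbf y'|^2=v-|\mathbf s|^2$.

**Lemma 1.** If $f$ is a bounded Borel function on the sphere and $\mathbf O$ is Haar distributed on $O(n)$, then
$$\mathrm E\Big(\int f(\mathbf O\mathbf y)\,d\xi_v\Big)^2\le\lambda\|\varphi\|^2\int f^2d\omega_v .$$

*Proof.* Under $\omega_v$, the density of $\mathbf s$ is
$$\varrho_v(\mathbf s)=\frac{m}{2\pi v}\Big(1-\frac{|\mathbf s|^2}{v}\Big)^{(m-2)/2}\ \ge\ \frac{e^{-2|\mathbf s|^2}}{4\pi}\qquad(|\mathbf s|^2\le m/4).$$
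So $\xi_v$ has the square-integrable density $\Phi=r/\varrho_v$ with respect to $\omega_v$.

We use standard facts about spherical harmonics (Atkinson and Han, 2012). Let $\Phi_d$ and $f_d$ be the components of degree $d$, and let $H_d\ge m^d/d!$ be the dimension of that harmonic space. By Schur orthogonality, the expectation in the lemma equals
$$\sum_d\|f_d\|_{\omega_v}^2\|\Phi_d\|_{\omega_v}^2/H_d .$$
Averaging a polynomial of degree at most $k$ over $\mathbf y'$ gives a polynomial in $\mathbf s$ of degree at most $k$. Hence $\Phi_d=0$ for $d\le k$. It remains to show that $\|\Phi_d\|_{\omega_v}^2/H_d\le\lambda\|\varphi\|^2$ for $d>k$.

The addition formula and Laplace's integral formula give
$$\frac{\|\Phi_d\|_{\omega_v}^2}{H_d}=\iint P_d\Big(\frac{\langle\mathbf y,\tilde{\mathbf y}\rangle}{v}\Big)d\xi_v\,d\xi_v,\qquad P_d(x)=\mathrm E\big(x+\mathrm i\sqrt{1-x^2}\,\zeta'\big)^d,$$
where $\zeta'$ is a coordinate of a uniform unit vector in $\mathbb R^{m+1}$. The base of the power has modulus at most $\min(1,|x|+|\zeta'|)$.

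Given the first two coordinates of $\mathbf y$ and $\tilde{\mathbf y}$, we have $|x|\le2R^2/m+|\zeta|$, where $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^m$. For $j\ge2$, both $\zeta$ and $\zeta'$ have $L^j$ norm at most $\sqrt{j/m}$. Therefore
$$\|\Phi_d\|_{\omega_v}^2/H_d\le\|\varphi\|^2\big(2R^2/m+2\sqrt{j/m}\big)^j\qquad(d\ge j).$$
Taking $j=k+1$ gives the first bound in (5). Taking $j=2k+2$ gives the second bound for $d\ge2k+2$.

Finally, let $k<d<2k+2$ and $\Phi_d\neq0$. The function $\Psi=\Phi_d/\|\Phi_d\|_{\omega_v}$ is invariant under orthogonal transformations of $\mathbf y'$, so it is a polynomial in $\mathbf s$ of degree at most $d$. The lower bound on $\varrho_v$ on $|\mathbf s|^2\le1/2$ bounds its coefficients in terms of $k$ alone. Hence
$$\|\Phi_d\|_{\omega_v}=\int\Psi r\le C_k(1+R)^{2k+1}\|\varphi\|.$$
Together with $H_d\ge m^{k+1}/(2k+1)!$, this completes the proof. ∎

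The next lemma is the leave-one-out argument for leverage scores, as used by Cohen et al. (2015).

**Lemma 2.** Let $\mathbf f_0,\dots,\mathbf f_T$ be i.i.d. vectors in $\mathbb R^M$. Let $G$ be the event that $\mathbf f_0=\sum_{t\ge1}\alpha_t\mathbf f_t$ for some $\boldsymbol\alpha$ with $|\boldsymbol\alpha|\le1$. On $G$, let $\boldsymbol\alpha$ be the shortest such vector, and off $G$ let $\boldsymbol\alpha=0$. Then $\mathrm P(G^c)\le2M/T$ and $\mathrm E|\boldsymbol\alpha|^2\le2M/T$.

*Proof.* Let $\mathbf P$ project orthogonally onto the column space of the matrix with rows $\mathbf f_0,\dots,\mathbf f_T$. If $\mathbf f_0$ is not in the span of the other rows, then $P_{00}=1$. Otherwise $P_{00}=x/(1+x)$, where $x$ is the least squared norm of a representing vector. Thus both $1_{G^c}$ and $|\boldsymbol\alpha|^2$ are at most $2P_{00}$. By exchangeability, $\mathrm EP_{00}=\mathrm E\operatorname{tr}\mathbf P/(T+1)\le M/T$. ∎

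We now prove the proposition. Let $Q$ denote the cube with side $[-b,b]$ in dimension $m$ or $n$. A uniform point on a centered sphere of squared radius at most $2m$, in either dimension, lies outside $Q$ with probability at most $\eta$. This follows from $\mathrm P(|\zeta|>x)\le2e^{-mx^2/2}$. Let $\chi_m$ be the chi-squared density with $m$ degrees of freedom.

**Step 1: a Gaussian block.** For $l\ge3$, write $q_l$ as a mixture whose first component is $N(0,1)$ conditioned on $[-b,b]$, with weight $c\int_{-b}^b\gamma_1\ge c/2$. Let $\Omega$ be the event that at least $m$ of these sources use the first component. Chebyshev's inequality gives $\mathrm P(\Omega^c)\le2/m$.

On $\Omega$, let $\mathcal B$ be the first $m$ such indices, and put $\mathbf Y=(\mathbf s,\mathbf S_{\mathcal B})$. Let $D$ consist of all mixture labels and all sources outside $\{1,2\}\cup\mathcal B$. Given $(\mathbf U,D)$, we regard each $h(\mathbf U\mathbf S)$ as a function $h(\mathbf Y)$ on $\mathbb R^n$.

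Given $D$, the density of $\mathbf Y$ is at least $c^2$ times the standard Gaussian density on $Q$. Also $\chi_m\le2\chi_n$ on $\mathcal V$. Hence
$$\mathrm E\Big[1_\Omega\int_{\mathcal V}\chi_m(v)\int_Qh^2\,d\omega_v\,dv\Big]\le2c^{-2}\|h\|_{\mathbf U}^2.\tag{10}$$

**Step 2: making the radius independent of $\mathbf s$.** Let $\kappa\le1$ be the standard Gaussian measure of $Q\subset\mathbb R^m$, and put
$$\Lambda=\kappa\,1_\Omega\,1\{|\mathbf Y|^2\in\mathcal V\}\,\frac{\chi_m(|\mathbf Y|^2)}{\chi_m(|\mathbf S_{\mathcal B}|^2)} .$$
Let $x=|\mathbf s|^2\le m/4$. For nonnegative $F$, polar coordinates give
$$\mathrm E[\Lambda F(D,\mathbf Y)\mid\mathbf s]=\mathrm E_D\Big[1_\Omega\int_{\mathcal V}\chi_m(v)\operatorname*{Ave}_{|\mathbf y'|^2=v-x}\big(1_Q(\mathbf y')F(D,\mathbf s,\mathbf y')\big)\,dv\Big].\tag{11}$$
Since $\int_{\mathcal V}\chi_m\ge1-8/m$, we get $\mathrm E[\Lambda\mid\mathbf s]\ge1-10/m-\eta$. For $v\in\mathcal V$,
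$$\frac{\chi_m(v)^2}{\chi_m(v-x)\chi_m(v+x)}=\Big(1-\frac{x^2}{v^2}\Big)^{1-m/2}\le e^{3x^2/m}.$$
Consequently,
$$\mathrm E[\Lambda^2\mid\mathbf s]\le e^{3x^2/m},\qquad \mathrm E[(1-\Lambda)^2\mid\mathbf s]\le e^{3x^2/m}-1+\frac{20}m+2\eta.\tag{12}$$

**Step 3: auxiliary points.** Let $T=Mm$. Take i.i.d. uniform unit vectors $\mathbf u_1,\dots,\mathbf u_T\in\mathbb R^n$, independent of everything else, and put $\mathbf y_t=\sqrt v\,\mathbf u_t$.

Let the coordinates of $\mathbf f$ be a fixed spanning set of $\mathcal F$, regarded as functions on $\mathbb R^n$. Apply Lemma 2 with $\mathbf f_0=\mathbf f(\mathbf y)$ and $\mathbf f_t=\mathbf f(\mathbf y_t)$. This defines a subset $G$ of the sphere and a measurable function $\boldsymbol\alpha(\mathbf y)$, with $|\boldsymbol\alpha|\le1$, such that
$$h(\mathbf y)1_G(\mathbf y)=\sum_t\alpha_t(\mathbf y)h(\mathbf y_t)\qquad(h\in\mathcal F).\tag{13}$$

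Fix $D$, $v$ and $\mathbf O\in O(n)$. Multiply $\mathbf U$ on the right by $\mathbf O$, acting on the coordinates $\{1,2\}\cup\mathcal B$, and replace each $\mathbf u_t$ by $\mathbf O^{-1}\mathbf u_t$. This preserves the joint law of $(\mathbf U,\mathbf u_1,\dots,\mathbf u_T)$. It changes $\boldsymbol\alpha(\cdot)$ into $\boldsymbol\alpha(\mathbf O\,\cdot)$, and $G$ into $\mathbf O^{-1}G$.

So $(G,\boldsymbol\alpha)$ is rotation invariant in law. With probabilities taken over $(\mathbf U,\mathbf u_1,\dots,\mathbf u_T)$, Lemmas 1 and 2 give
$$\mathrm P(\mathbf y\notin G)\le\frac2m\ \text{ for each }\mathbf y,\qquad\mathrm E\Big|\int\boldsymbol\alpha\,d\xi_v\Big|^2\le\frac{2M\lambda}{T}\|\varphi\|^2.\tag{14}$$

**Step 4: three terms.** Let $W$ be the indicator that $\mathbf Y\in G$ and all $\mathbf y_t\in Q$, where $v=|\mathbf Y|^2$. For fixed $\mathbf U$,
$$\mathrm E[h\varphi]=\mathrm E[h\varphi(1-\Lambda)]+\mathrm E[h\varphi\Lambda(1-W)]+\mathrm E[h\varphi\Lambda W].$$
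By Cauchy–Schwarz, the first two terms have modulus at most $\Delta_1\|h\|_{\mathbf U}$ and $\Delta_2\|h\|_{\mathbf U}$, where
$$\Delta_1^2=\mathrm E[\varphi^2(1-\Lambda)^2],\qquad\Delta_2^2=\mathrm E[\varphi^2\Lambda^2(1-W)].$$
Inequality (12) bounds $\Delta_1^2$. By (12) and (14), the average of $\Delta_2^2$ over $\mathbf U$ is at most $(2/m+T\eta)\,\mathrm E[\varphi^2e^{3|\mathbf s|^4/m}]$.

By (11) and (13), the third term equals
$$\mathrm E\Big[1_\Omega\int_{\mathcal V}\chi_m(v)\,1\{\text{all }\mathbf y_t\in Q\}\sum_th(\mathbf y_t)\beta_t\;dv\Big],\qquad\boldsymbol\beta=\int\boldsymbol\alpha(\mathbf y)1_Q(\mathbf y')\,d\xi_v .$$
By Cauchy–Schwarz and (10), its modulus is at most $\Delta_3\|h\|_{\mathbf U}$, where
$$\Delta_3^2=2c^{-2}T\;\mathrm E\Big[1_\Omega\int_{\mathcal V}\chi_m(v)|\boldsymbol\beta|^2dv\Big].$$
We have $|\boldsymbol\beta|\le|\int\boldsymbol\alpha\,d\xi_v|+\eta\|\varphi\|$. So by (14), the average of $\Delta_3^2$ over $\mathbf U$ is at most $c^{-2}(8M\lambda+4T\eta^2)\|\varphi\|^2$.

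None of the $\Delta_i$ depends on $h$. Since $T\eta\le1$, the sum $\Delta=\Delta_1+\Delta_2+\Delta_3$ satisfies (4). ∎

## Appendix B. Proofs of Theorem 1 and Proposition 2

**Fixed test functions.** Let $M=O(p^\alpha)$ with $\alpha<k+1$. Fix a compactly supported, square-integrable $\varphi$ orthogonal to the polynomials of degree at most $k$. By (S2), Proposition 1 applies for large $p$ with
$$b^2=4(k+6)\log p,\qquad\sigma=\delta/b,\qquad c=c_0\sigma .$$
Then $m\asymp p/\sqrt{\log p}$, $R=O(\sqrt{\log p})$ and $\eta=O(p^{-k-5})$. Also $\lambda\le p^{-k-1}(\log p)^{O(1)}$ and $\sigma^4m\to\infty$. Every term of (4) tends to zero, so
$$\Delta=o_{\mathbf U}(1).\tag{15}$$

**Density.** Let $\mathcal W_j(q)$ be the compactly supported functions in $L^2(q)$ that are orthogonal to all polynomials of degree at most $j$. If $f\in L^2(q)$ is orthogonal to $\mathcal W_j(q)$, then on each interval $[-\rho,\rho]$ it equals such a polynomial $q$-almost everywhere. These polynomials coincide, because $q$ is a density. Therefore:

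- The $L^2$ closure of $\mathcal W_j(q)$ is the orthogonal complement of the square-integrable polynomials of degree at most $j$.
- If $q$ has unbounded support, a bounded such $f$ is constant. By Hahn–Banach, the $L^1$ closure of $\mathcal W_j(q)$ contains all integrable functions of mean zero.

**Proof of Theorem 1.** Put $t=1/J_{2,k}$ and $g=g_{12}-tg_{21}$. Write
$$g=g^{(k)}+(\psi_1-\psi_{1,k})(S_1)\,S_2-t\,(\psi_2-\psi_{2,k})(S_2)\,S_1.\tag{16}$$
Since $\mathrm E[\psi_{l,k}S_l]=1$, we have $\|g^{(k)}\|^2=J_{1,k}-2t+t^2J_{2,k}=\mathcal I_k$.

Approximate $\psi_1-\psi_{1,k}$ in $L^2$ by a member of $\mathcal W_{k-1}(q_1)$, and $S_2$ by a member of $\mathcal W_0(q_2)$. Their product is orthogonal to $S_1^iS_2^j$ whenever $i\le k-1$ or $j=0$, and hence whenever $i+j\le k$. Treat the last term of (16) in the same way.

For each $\epsilon>0$, this gives a fixed test function with $\|g-g^{(k)}-\varphi\|\le\epsilon$. By (3) and (15),
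$$1=|\mathrm E[hg]|\le\big(\sqrt{\mathcal I_k}+\epsilon+o_{\mathbf U}(1)\big)\sqrt{\mathrm{ISR}}.\tag{17}$$
Since $\epsilon$ is arbitrary, the theorem follows. ∎

**Proof of Proposition 2.** Take an integer $k>\max(\alpha,1)$. Since $\mathrm E\psi_1=0$, there is a function $\varphi=\varphi_1(S_1)S_21\{|S_2|\le K\}$ with $\varphi_1\in\mathcal W_k(q_1)$ and $\mathrm E|g_{12}-\varphi|\le\epsilon$. By (3) and (15),
$$1\le(\epsilon+o_{\mathbf U}(1))\operatorname{ess\,sup}|h|.$$
Again $\epsilon$ is arbitrary. ∎

## Appendix C. Proof of Theorem 2

The following lemma uses a classical idea from weighted approximation: limits of polynomials have exponential type zero (see Koosis, 1988).

**Lemma 3.** Let $q\ge c_0(1+|s|)^{-\nu-1}$, and let $f\in L^2(q)$ be orthogonal to all polynomials in $L^2(q)$. Let $\rho\to\infty$ and $d=o(\rho)$. Then the projection of $f$ onto $\{\pi1_{[-\rho,\rho]}:\deg\pi\le d\}$ tends to zero.

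*Proof.* It suffices to show that every weak limit $P$ of unit vectors $P_\rho$ from these spaces is a polynomial. Put
$$F_\rho(x)=P_\rho\big(\rho\sin(x/\rho)\big)\cos(x/\rho).$$
This is a trigonometric polynomial with frequencies in $[-(d+1)/\rho,(d+1)/\rho]$.

On each interval $|x-j\pi\rho|\le\pi\rho/2$, substitute $s=\rho\sin(x/\rho)$ and use $|s|\le|x|$. This bounds the integral of $F_\rho^2(1+|x|)^{-\nu-1}$ over that interval by $1/c_0$. Summing over $j$ shows that $F_\rho$ is bounded in $L^2((1+|x|)^{-\nu-3}dx)$.

A subsequence therefore converges weakly in that space, and hence as tempered distributions. The Fourier transform of the limit is supported at the origin, so the limit is a polynomial. For $u\in C_c^\infty$ and large $\rho$,
$$\int F_\rho u\,dx=\int P_\rho(s)\,u\big(\rho\arcsin(s/\rho)\big)\,ds\to\int Pu\,ds.$$
Thus that polynomial is $P$. ∎

**Parameters.** The tail assumption gives $q_l\ge c_1\sigma^{-\nu}\gamma_\sigma$ on $\mathbb R$ for every $\sigma\ge1$, with some $c_1\in(0,1)$. We use Proposition 1 with $c=c_1\sigma^{-\nu}$ and $b=\infty$, so $\eta=0$. In the two cases of the theorem, set respectively:

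1. $\theta=1/3$, $\sigma=1$ and $k=\lceil4\log M/\log p\rceil+1$. Then $m\asymp p$.
2. $\theta=2/(\nu+2)$, $\sigma=p^{\theta/2}$ and $k=\lceil\log(Mp^3)\rceil$. Then $m\asymp p^\theta$.

In both cases $k=o(p^\theta)$ and $\sigma^4m\asymp p^{3\theta}$. Put $\rho=\sqrt{kp^\theta}$ and $R=2\rho/\sigma$. Then $k=o(\rho)$ and $\rho=o(p^\theta)$.

In case 1, the base of the first expression in (5) is $O(p^{-1/3})$, so $\lambda\le p^{-(k+1)/4}$ for large $p$. In case 2 it is $o(1)$, so $\lambda\le e^{-k}$ for large $p$, while $c^{-2}=O(p^2)$. In both cases,
$$R^2=o(m),\qquad c^{-2}M\lambda\to0.\tag{18}$$

**Test functions.** Polynomials in $L^2(q_l)$ have degree less than $\nu/2$. So $\psi_{l,j}$ equals a fixed function $\psi_{l,\infty}$ for all large $j$. Let $f=\psi_1-\psi_{1,\infty}$, and put
$$\ell=\lceil3\rho^4/(\sigma^4m)\rceil=o(\rho),\qquad w(s)=(1-s^2/\rho^2)_+^{\ell}.$$
Then $0\le w\le1$, $w\to1$ pointwise, and $w(s)^2\le e^{-6s^4/(\sigma^4m)}$.

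Let $f_p$ be $f$ minus its projection onto $\{\pi w:\deg\pi\le k\}$. Lemma 3, with $d=k+2\ell$, gives $f_p\to f$ in $L^2(q_1)$. For fixed $K$, define
$$\varphi_p=(f_pw)(S_1)\,\bar S_2,\qquad\bar S_2=S_21\{|S_2|\le K\}.$$
This function is orthogonal to all polynomials of degree at most $k$. For large $p$ it vanishes when $|\mathbf s|>2\rho$, and it converges in $L^2$ to $f(S_1)\bar S_2$.

Since $3|\mathbf s|^4\le6S_1^4+6S_2^4$,
$$\mathrm E\big[\varphi_p^2\,(e^{3|\mathbf s|^4/(\sigma^4m)}-1)\big]\le\|f_p\|^2\|\bar S_2\|^2e^{6K^4/(\sigma^4m)}-\|\varphi_p\|^2\to0.$$
Together with (4) and (18), this gives $\Delta=o_{\mathbf U}(1)$ for $\varphi_p$.

**Conclusion.** Use the decomposition (16) with $\psi_{l,\infty}$ in place of $\psi_{l,k}$. Apply the construction above to both remainder terms, with $K$ large. This gives (17) with $\mathcal I_\infty$ in place of $\mathcal I_k$, for every $\epsilon>0$.

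If $\psi_1$ were a polynomial, then $\log q_1$ would be one too. This is impossible for a density with a power-law lower bound. Hence $\|\psi_{1,\infty}\|^2<J_1$, and $\mathcal I_\infty<\mathcal I$.

If $\nu\le6$, square-integrable polynomials have degree at most two. For a symmetric source the score is odd, so $\psi_{l,\infty}(s)=s$. This gives $\mathcal I_\infty=0$. ∎

## Appendix D. Proof of Theorem 3

### D.1 The preliminary estimate

Let $\mathbf U=(\mathbf A\mathbf A^T)^{-1/2}\mathbf A$. Under the weight $e^{-(s-t)^2/2}$, the variance of $S_l$ is the second derivative of
$$t\mapsto\log\int e^{ts-s^2/2}q_l(s)\,ds .$$
This variance is real analytic in $t$. It is not constant, since otherwise $q_l$ would be Gaussian (Todros and Hero, 2013, Theorem 3). By Fubini's theorem, for almost every $\mathbf t$ the $p$ variances at $\mathbf U^T\mathbf t$ are distinct for almost every $\mathbf U$.

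The matrices $(U_{il}^r)$ are also invertible for almost every $\mathbf U$. Indeed, their determinants are analytic and are nonzero at the diagonal sign matrices, which meet both components of $O(p)$. Fix $\mathbf t$ and $\mathbf U$ with these two properties.

As Chen and Bickel (2005) observed, prewhitening can be used with heavy tails. Let $\hat{\mathbf C}=N^{-1}\sum_n\mathbf S_n\mathbf S_n^T$. Then $\hat{\mathbf C}\to\mathbf I$, and its off-diagonal entries are $O_P(N^{-1/2})$ because $\operatorname{Var}(S_iS_j)=1$. The same two statements hold for $\hat{\mathbf C}^{-1/2}$. Moreover $\mathbf Z_n=\hat{\mathbf U}\hat{\mathbf C}^{-1/2}\mathbf S_n$, where $\hat{\mathbf U}$ is orthogonal and tends to $\mathbf U$.

Consider the Gaussian-weighted moments of $\mathbf G\mathbf S$, for $\mathbf G$ near $\mathbf I$ and test-points in a compact set. Their integrands are uniformly bounded and uniformly Lipschitz in these parameters. They therefore form a Donsker class (van der Vaart, 1998, Example 19.7). For diagonal $\mathbf G$, the population weighted covariance is diagonal at every test-point.

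It follows that the covariance in step 1, conjugated by $\hat{\mathbf U}$, is diagonal up to $O_P(N^{-1/2})$, and its diagonal entries have distinct limits. The algorithm commutes with signed permutations of the rows of $\hat{\mathbf V}$, so we may assume $\hat{\mathbf V}\hat{\mathbf U}=\mathbf I+O_P(N^{-1/2})$. Thus $\mathbf G=\hat{\mathbf V}\hat{\mathbf W}\mathbf A$ satisfies
$$\mathbf G\to\mathbf I,\qquad G_{ij}=O_P(N^{-1/2})\quad(i\ne j).\tag{19}$$
If fourth moments are finite, as in the moment version, then $\mathbf G-\mathbf I=O_P(N^{-1/2})$.

### D.2 The correction

The quadratic part of (7) is positive definite. The law of large numbers, (19), and the invertibility of (9) show that $\hat\pi$ and $\hat{\boldsymbol\Gamma}_{ij}$ are consistent.

Fix a kernel $e=e_{ij}^\pi$. Put
$$\mathcal M(\mathbf H)=\mathrm E\,e(\mathbf H\mathbf S,\mathbf H\mathbf S'),\qquad\bar e(\mathbf S)=2\,\mathrm E[e\mid\mathbf S].$$
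Exchanging $y_i$ with $y_i'$, or $y_j$ with $y_j'$, changes the sign of $e$. Hence $\mathcal M$ vanishes at diagonal matrices. It also vanishes at $\mathbf I+t\,\mathbf e_l\mathbf e_{l'}^T$ unless $\{l,l'\}=\{i,j\}$. By (1), its two remaining partial derivatives at $\mathbf I$ are $\mathrm E[\bar eg_{ij}]$ and $\mathrm E[\bar eg_{ji}]$, which are the entries in (8).

Write $e$ as a finite sum of products, and let $u$ be one of the factors. With $u^\circ(\mathbf H)=\mathrm Eu(\mathbf H\mathbf S)$, we have
$$\frac1N\sum_nu(\mathbf G\mathbf S_n)=u^\circ(\mathbf G)+\frac1N\sum_n\big(u(\mathbf S_n)-u^\circ(\mathbf I)\big)+o_P(N^{-1/2}).$$
In the Gaussian version, this follows from the Donsker property as above. In the moment version, expand the polynomial in $\mathbf G-\mathbf I=O_P(N^{-1/2})$ and apply the law of large numbers to its coefficients. In both versions $u(\mathbf S)$ is square-integrable.

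Multiply these expansions, and expand the $C^1$ function $\mathcal M$ about the diagonal part of $\mathbf G$. Since the kernel is linear in $\pi$, replacing the optimal $\pi$ by $\hat\pi$ adds only $o_P(N^{-1/2})$. With $\bar{\mathbf e}=(\bar e_{12},\bar e_{21})^T$ and $\boldsymbol\Gamma=\boldsymbol\Gamma_{12}$, we obtain
$$\begin{pmatrix}\tau_{12}\\ \tau_{21}\end{pmatrix}=\boldsymbol\Gamma\begin{pmatrix}G_{12}\\G_{21}\end{pmatrix}+\frac1N\sum_n\bar{\mathbf e}(\mathbf S_n)+o_P(N^{-1/2}).$$

Suppose that $\boldsymbol\Gamma$ is invertible. Then the correction for the pair $(1,2)$ is $O_P(N^{-1/2})$, and is retained with probability tending to one. By (19), the other corrections change $[\hat{\mathbf B}\mathbf A]_{12}$ by $O_P(N^{-5/6})$. Thus (2) holds with
$$h=-[\boldsymbol\Gamma^{-1}\bar{\mathbf e}]_1.\tag{20}$$
Since $\boldsymbol\Gamma=\mathrm E[\bar{\mathbf e}\,(g_{12},g_{21})]$, this function satisfies (3). For orthogonal $\mathbf A$, it lies in the span of the summary functions. So Definition 1 is met.

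Finally, put $e_{ij}^*=\frac12(\psi_i(S_i)-\psi_i(S_i'))(S_j-S_j')$. By (1), criterion (7) equals
$$\|e_{ij}^\pi-e_{ij}^*\|^2-\|e_{ij}^*\|^2 .$$
Also $2\,\mathrm E[e_{ij}^*\mid\mathbf S]=g_{ij}$.

### D.3 The moment version

Here $\|e_{ij}^\pi-e_{ij}^*\|^2=\operatorname{Var}(\pi(S_i)-\psi_i(S_i))$, so $\bar e_{ij}=\psi_{i,k}(S_i)S_j$. Both $\boldsymbol\Gamma$ and the covariance of $\bar{\mathbf e}$ equal
$$\begin{pmatrix}J_{1,k}&1\\1&J_{2,k}\end{pmatrix}.$$
This matrix is invertible because $\mathcal I_k>0$. By (20), $\mathrm{ISR}=[\boldsymbol\Gamma^{-1}]_{11}=1/\mathcal I_k$. The number of stored averages is $\binom{p+k}{k}+O(p^2)$. This proves part 1.

### D.4 The Gaussian version

Put $\theta=2/(\beta+2)\in[1/3,1/2)$. Choose $K\to\infty$ with $K\le\log p$ and $K^2p^\theta\log p=o(\log M)$. Set
$$\rho=Kp^\theta,\qquad d=\lceil K\rho\rceil,\qquad L=\lfloor p+\rho^2/4\rfloor,\qquad\mu=4d/\rho^2=O(p^{-\theta}).$$
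The number of stored averages is $\exp(O(d\log p))$, which is at most $M$ for large $p$.

We show that $\|e_{12}-e_{12}^*\|\to0$; the same argument applies to $e_{21}$. It then follows that $\bar{\mathbf e}-(g_{12},g_{21})^T\to0$ in $L^2$. So $\boldsymbol\Gamma$ is invertible for large $p$, and (20) gives $\mathrm{ISR}\to1/\mathcal I$.

**The weight.** The inequality $e^{-x}-1+x\le\min(x,x^2)$ for $x\ge0$, together with the tail assumption, gives
$$\mathrm Ee^{-tS_l^2}\le\exp(-t+Ct^{\beta/2}),\qquad0\le t\le1,\tag{21}$$
with $C$ independent of $l$.

Let $V=|\mathbf S|^2+|\mathbf S'|^2$ and $\zeta=(V-2p)/\rho^2$. Since $p\rho^{-\beta}\to0$, (21) gives $\mathrm E[e^{-\zeta}-1+\zeta]\to0$. Hence $\zeta\to0$ in probability.

Now $a(v)$ is the probability that a Poisson variable of mean $v/2$ is at most $L$. At $v=V$, that variable differs from $V/2$ by $O_P(\sqrt p)=o_P(\rho^2)$. Therefore $a(V)\to1$ in probability. Also, $a$ is decreasing, and for $\mu\le1/4$ the Chernoff bound gives
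$$a(v)\le e^{-\mu v}(1-2\mu)^{-L}\le\exp(-\mu v+2\mu L+4\mu^2L).\tag{22}$$

**The polynomial.** Given $\epsilon>0$, choose a bounded Lipschitz function $\tilde\psi$ with $\|\tilde\psi-\psi_1\|\le\epsilon$. Let $\tilde e$ be $e_{12}^*$ with $\tilde\psi$ in place of $\psi_1$. Then $\|\tilde e-e_{12}^*\|\le\epsilon$.

By Jackson's theorem, there is a polynomial $\pi$ of degree at most $d$ with
$$\sup_{[-\rho,\rho]}|\pi-\tilde\psi|=O(\rho/d)\to0.$$
Its constant term does not affect the kernel. We have $|\pi|\le B$ on $[-\rho,\rho]$, with $B$ independent of $p$. Outside this interval, Chebyshev's extremal inequality gives $|\pi(s)|\le B(2|s|/\rho)^d$. Since $\log(2x)\le x^2$ for $x\ge1$,
$$|\pi(s)|\le Be^{\mu s^2/4}\qquad(s\in\mathbb R).\tag{23}$$

**The approximation.** Put $T=S_1^2+S_1'^2$. On $\{T\le\rho^2\}$, the values $\pi(S_1)$ and $\pi(S_1')$ are bounded and uniformly close to those of $\tilde\psi$. Since $0\le a\le1$ and $a(V)\to1$ in probability, dominated convergence gives
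$$\|e_{12}^\pi1\{T\le\rho^2\}-\tilde e\|\to0.$$

For the complementary event, let $V'=\sum_{l\ge3}(S_l^2+S_l'^2)$. Use $a(V)\le a(T+V')$, together with (21)–(23) and independence:
$$\begin{aligned}\mathrm E[(e_{12}^\pi)^2;T>\rho^2]&\le2B^2\exp\big(-\tfrac32\mu\rho^2+4\mu L+8\mu^2L\big)\,\mathrm Ee^{-2\mu V'}\\&\le2B^2\exp\big(-\tfrac12\mu\rho^2+O(1+p\mu^2+p\mu^{\beta/2})\big)\\&\le2B^2\exp\big(-2d+O(p^\theta)\big).\end{aligned}$$
This tends to zero, because $d\ge K^2p^\theta$ and $K\to\infty$.

Hence $\limsup\|e_{12}^\pi-e_{12}^*\|\le\epsilon$. The optimal kernel $e_{12}$ does at least as well, and $\epsilon$ is arbitrary. This proves part 2. ∎

## References

- K. Atkinson and W. Han. *Spherical Harmonics and Approximations on the Unit Sphere*. Springer, 2012.
- A. Auddy and M. Yuan. Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156, 2023.
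- A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 39, 1993.
- J.-F. Cardoso and A. Souloumiac. Blind beamforming for non-Gaussian signals. *IEE Proc. F*, 140, 1993.
- A. Chen and P. J. Bickel. Consistent independent component analysis and prewhitening. *IEEE Trans. Signal Process.*, 53, 2005.
- A. Chen and P. J. Bickel. Efficient independent component analysis. *Ann. Statist.*, 34, 2006.
- M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.
- P. Comon. Independent component analysis, a new concept? *Signal Process.*, 36, 1994.
- I. Diakonikolas, D. M. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
- B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 49, 2021.
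- D. Hsu. Dimension lower bounds for linear approaches to function approximation. arXiv:2508.13346, 2025.
- P. Koosis. *The Logarithmic Integral I*. Cambridge University Press, 1988.
- G. Mesters and P. Zwiernik. Non-independent components analysis. arXiv:2206.13668, 2022.
- J. Miettinen, S. Taskinen, K. Nordhausen and H. Oja. Fourth moments and independent component analysis. *Statist. Sci.*, 30, 2015.
- H. Oja, S. Sirkiä and J. Eriksson. Scatter matrices and independent component analysis. *Austrian J. Statist.*, 35, 2006.
- D. T. Pham and P. Garat. Blind separation of mixture of independent sources through a quasi-maximum likelihood approach. *IEEE Trans. Signal Process.*, 45, 1997.
- M. P. Sheehan and M. E. Davies. Compressive independent component analysis: theory and algorithms. arXiv:2110.08045, 2021.
- A. Slapak and A. Yeredor. Weighting for more: enhancing characteristic-function based ICA with asymptotically optimal weighting. *Signal Process.*, 91, 2011.
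- P. Tichavský, Z. Koldovský and E. Oja. Performance analysis of the FastICA algorithm and Cramér–Rao bounds for linear independent component analysis. *IEEE Trans. Signal Process.*, 54, 2006.
- K. Todros and A. O. Hero. Measure transformed independent component analysis. arXiv:1302.0730, 2013.
- A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
- A. Yeredor. Blind source separation via the second characteristic function. *Signal Process.*, 80, 2000.
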